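# ON THE COMPLEXITY OF DETERMINISTIC DIRECT SEARCH METHODS FOR CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of comparisons of function values that a deterministic method needs in order to minimize a convex function is determined to within an absolute constant factor. For functions of $n\ge2$ variables with Lipschitz constant 1 and a minimizer in the unit ball, and for accuracy $\epsilon\le1/4$, this number is of order $n^2\log(\min\{n,1/\epsilon\})\log(1+1/(n\epsilon^2))$. When $\epsilon\le1/n$ the order is $n^2\log n\,\log(1/\epsilon)$. The lower bound remains valid if sufficient decrease tests and threshold tests are allowed. It also holds for infinitely differentiable objectives, provided no bound on their curvature is assumed. In particular, no deterministic rule for reshaping grids on the basis of such tests can improve on this order.

**Key words.** Direct search, grid-based optimization, derivative free optimization, comparison oracle, convex optimization, lower complexity bounds.

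**AMS subject classifications.** 90C56, 90C25, 90C60, 65K05

## 1. Introduction.

Direct search methods, such as those in [8], [21], proceed by asking whether one point is lower than another. Coope and Price [2] showed that such methods remain convergent when the underlying grids are translated, rotated, scaled and sheared. Their aim was to let a method adapt to curvature even where second derivatives need not exist, and they left open which algorithms make the best use of this freedom. A method which adapts fully should converge at a rate that does not depend on the conditioning of the problem. In this paper the best such rate is determined, up to an absolute constant in the exponent, for convex objectives and deterministic methods driven by comparisons.

Let $f$ be a convex function of $n\ge2$ variables with Lipschitz constant 1 and a minimizer in the unit ball, and let $0<\epsilon\le1/4$. We show that the worst case number of comparisons which a deterministic method needs to come within $\epsilon$ of the least value is of order

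$$\Lambda(n,\epsilon)=n^2\,\log\left(\min\{n,1/\epsilon\}\right)\,\log\left(1+\frac1{n\epsilon^2}\right).\tag{1.1}$$

This is of order $n\epsilon^{-2}\log(1/\epsilon)$ when $\epsilon\ge n^{-1/2}$. When $\epsilon\le1/n$ it is of order

$$n^2\,\log n\,\log(1/\epsilon).\tag{1.2}$$

Thus the best guaranteed linear rate per comparison is $1-\Theta(1/(n^2\log n))$. The main contribution is the lower bound. It places no restriction on trial points, memory or arithmetic, and it also covers sufficient decrease tests and tests against numerical thresholds. Determinism cannot be dropped from it: at $\epsilon=n^{-1/2}$ a simple randomized method uses $O(n^2)$ comparisons, whereas deterministic methods need order $n^2\log n$.

The quantity (1.2) is the upper bound obtained in 1996 by Protasov [15] for minimization from function values. A nearly quadratic lower bound was found only recently by Kerger [11], who proved that deterministic methods need $\Omega(n^2/\log n)$ exact values at an accuracy of order $n^{-1/2}$. Bounds which reach order $n^2$ and cover randomized methods are given in [5]; see also [16]. The bounds of [5], [11] allow a method to read exact real numbers, which ours does not. They apply to comparisons as well, but give neither of the logarithmic factors multiplying $n^2$ in (1.2). The optimality result of [4] is of a different kind, as it concerns the choice of positive spanning set within one family of methods. For smooth functions or smooth level sets, comparisons are used to estimate gradient directions and to generate cutting planes in [10], [16], [18], [20].

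Our upper bound is largely a combination of these known ideas. For the lower bound, the use of pieces of the form $x_i+w_i^Tz$ together with Urysohn's inequality is taken from [11]. The nesting of successively smaller hard problems follows Nemirovsky and Yudin [14]. The new tool is an interpolation theorem. It produces a convex function that agrees with all the answers received, while charging the method only one bit for each answer.

The next section defines the class of methods and shows how comparisons yield the direction of a subgradient. Section 3 describes algorithms which attain (1.1). The interpolation theorem is proved in Section 4, and the main results are established in Section 5. The final section discusses their scope.

## 2. Direct search methods and comparisons.

Throughout, $n\ge2$, the norm $\|\cdot\|$ is Euclidean, $B_n$ is the closed unit ball of $R^n$, and all implied constants are absolute. Let $\mathcal F_n$ be the set of convex functions $f:R^n\to R$ which have Lipschitz constant at most 1 and a minimizer $x^*\in B_n$. A point $x$ is *$\epsilon$-optimal* if $f(x)\le f(x^*)+\epsilon$.

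**DEFINITION 2.1.** Test. *A test is a question of one of the forms*

$$f(q)-f(p)<\kappa\ ?\qquad\text{or}\qquad f(q)<\kappa\ ?$$

*where $p,q\in R^n$ and $\kappa\in R$ are arbitrary. A comparison is a test of the first form with $\kappa=0$.*

Checking that a point is a grid local minimizer, in the sense of [2], takes one comparison for each member of the positive basis. A sufficient decrease condition is a test with $\kappa<0$. A function value can be read to $b$ bits by $b$ tests of the second form.

**DEFINITION 2.2.** Deterministic method. *A deterministic method chooses each test, and finally an output point, as an arbitrary function of $n$, $\epsilon$ and the previous answers. The least number of tests with which such a method finds an $\epsilon$-optimal point for every $f\in\mathcal F_n$ is denoted by $C(n,\epsilon)$. If only comparisons are allowed, it is denoted by $C_0(n,\epsilon)$.*

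Clearly $C\le C_0$. The following theorem is the basis of the upper bound. The columns of $A$ play the part of grid axes. For smooth functions similar estimates appear in [18], [20].

**THEOREM 2.3.** *Let $f\in\mathcal F_n$ and $c\in R^n$, let $A$ be a nonsingular matrix, and let $0<\eta<1$ and $\tau>0$. Using $O(n\log(2/\eta))$ comparisons, a deterministic method can find a point $p$ with $\|p-c\|\le\tau$ and a unit vector $u$ such that*

$$\big\|A^Tg-\|A^Tg\|\,u\big\|\le\eta\|A^Tg\|+\tau\qquad\forall g\in\partial f(p).\tag{2.1}$$

*Proof.* Suppose first that $\gamma\in R^n$ is unknown, and that for any unit vector $v$ one may obtain a sign $s=\pm1$ with $s\,\gamma^Tv\ge0$. The signs for the coordinate vectors give an orthonormal system whose members have nonnegative inner products with $\gamma$.

In round $l=1,2,\dots$ arrange the current system in pairs, leaving at most one vector unchanged. The projection of $\gamma$ onto the plane of a pair lies in the quadrant spanned by that pair. Each further sign bisects the sector known to contain this projection, so $O(l+\log(2/\eta))$ signs reduce the angle to at most $\eta2^{-l-1}$. Replace the pair by a unit vector in the final sector. The new system is orthonormal and has nonnegative inner products with $\gamma$. The projection of $\gamma$ onto its span has changed by at most $\eta2^{-l-1}\|\gamma\|$.

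When one vector $u$ remains, $\gamma^Tu\ge0$ and $\|\gamma-(\gamma^Tu)u\|\le\eta\|\gamma\|/2$. Hence

$$\big\|\gamma-\|\gamma\|u\big\|\le\eta\|\gamma\|.\tag{2.2}$$

Round $l$ has at most $n2^{1-l}$ pairs, so the total number of signs is $K=O(n\log(2/\eta))$. Whatever signs $s_t$ are supplied for the vectors $v_t$, inequality (2.2) holds on the whole cone $\{\gamma:s_t\gamma^Tv_t\ge0\ \forall t\}$.

The signs are now supplied by comparisons. Put $F(y)=f(c+Ay)$, let $0<\rho\le1/2$, and set $y_0=0$. At step $t$ compare the two points $y_{t-1}\pm\rho^tv_t$. Call the higher one $y_t=y_{t-1}+s_t\rho^tv_t$ and the other $y_t'$; either choice will do in a tie. Let $p=c+Ay_K$, and let $\gamma=A^Tg$ with $g\in\partial f(p)$. Since $\|y_K-y_t\|\le2\rho^{t+1}$,

$$\gamma^T(y_t'-y_t)\le F(y_t')-F(y_K)+\gamma^T(y_K-y_t)\le4\|A\|\rho^{t+1}.$$

That is, $s_t\gamma^Tv_t\ge-2\|A\|\rho$.

By Hoffman's theorem [7], the distance to a nonempty polyhedron is at most a constant times the largest violation of its constraints. There are only finitely many sign sequences, so $\gamma$ lies within $H\|A\|\rho$ of the above cone, where $H$ depends only on $n$ and $\eta$. Therefore (2.2) holds for $\gamma$ with an additional term $3H\|A\|\rho$. Also $\|p-c\|\le2\|A\|\rho$. A sufficiently small $\rho$, chosen independently of $f$, completes the proof. $\square$

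## 3. The Algorithm.

For $\epsilon<n^{-1/2}$ we use the classical method of centres of gravity (see [14]). It maintains a convex body $P$ and fits the axes to its shape, so that the accuracy $\eta$ need not depend on $\epsilon$. Step 1 is possible because every convex body with centroid $c$ lies between $c+AB_n$ and $c+nAB_n$ for some nonsingular $A$ [9].

ALGORITHM 1

Initialize $P=2B_n$, $\eta=1/(10n^2)$ and $\tau=\epsilon/(2n+2)$.

**repeat** $K$ times

1. Let $c$ be the centroid of $P$. Choose $A$ with $c+AB_n\subset P\subset c+nAB_n$.
2. Find $p$ and $u$ by Theorem 2.3. Retain $p$ if it is the lowest such point so far.
3. Replace $P$ by $\{y\in P:u^TA^{-1}(y-c)\le1/(10n)\}$.

**end**

The output is the retained point. The algorithm is finite, so it may be used as the finite process in step 3 of Framework A of [2].

**THEOREM 3.1.** *For $0<\epsilon\le1/4$, $\ C_0(n,\epsilon)=O(\Lambda(n,\epsilon))$.*

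*Proof.* First let $\epsilon<n^{-1/2}$. Each iteration of Algorithm 1 takes $O(n\log n)$ comparisons. By Grünbaum's theorem [6], a halfspace whose boundary contains the centroid holds at most a fraction $1-1/e$ of the volume of $P$. Contraction towards $c-Au\in P$ by the factor $(1+1/(10n))^{-1}$ maps the new body into the intersection of $P$ with such a halfspace. Step 3 therefore multiplies the volume by at most $e^{1/10}(1-1/e)<0.7$.

Suppose none of the $K$ points $p$ is $\epsilon$-optimal. Choose subgradients $g_1,\dots,g_K$ at these points, and let

$$S=\{\xi\in B_n:|g_t^T\xi|\le\epsilon/2\quad\forall t\}.$$

Consider an iteration with subgradient $g$, and a point $y\in x^*+S$ which is still in $P$. Then $g^T(y-c)<-\epsilon/2+\tau<0$. By (2.1) and $\|A^{-1}(y-c)\|\le n$,

$$\|A^Tg\|\,u^TA^{-1}(y-c)\le-\epsilon/2+(n+1)\tau+n\eta\|A^Tg\|=\|A^Tg\|/(10n).$$

Hence no point of $x^*+S$ is ever removed.

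Let $\xi$ be Gaussian with mean zero and covariance $(\epsilon/4)^2I$. It lies in $B_n$ with probability at least $15/16$, and in each slab defining $S$ with probability at least $0.95$. The Gaussian measure of the intersection of a symmetric convex set with a symmetric slab is at least the product of their measures [12]. As the density of $\xi$ is at most $(\pi\epsilon^2/8)^{-n/2}$,

$$\tfrac{15}{16}\,0.95^K(\pi\epsilon^2/8)^{n/2}\le\operatorname{vol}S\le0.7^K\operatorname{vol}(2B_n)\le0.7^K(8\pi e/n)^{n/2}.$$

This is false for a suitable $K=O(n\log(1+1/(n\epsilon^2)))$, which proves the bound in this case.

Now let $\epsilon\ge n^{-1/2}$. Starting from $c=0$, repeatedly apply Theorem 2.3 with $A=I$ and $\eta=\tau=\epsilon/6$, retain the lowest $p$, and replace $c$ by $c-\epsilon u/2$. If $\|c-x^*\|\le1$ and $p$ is not $\epsilon$-optimal, then

$$\|g\|\,u^T(c-x^*)\ge\epsilon-2\tau-\eta=\epsilon/2.$$

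Since $\|g\|\le1$, the step reduces $\|c-x^*\|^2$ by at least $\epsilon^2/4$. So $O(\epsilon^{-2})$ iterations suffice, each taking $O(n\log(1/\epsilon))$ comparisons. $\square$

In the second case the logarithm can be removed by choosing directions at random. The method is essentially that of [17], and a proof is included because no smoothness is available here.

**THEOREM 3.2.** *For $0<\epsilon\le1/4$ there is a randomized method which uses $O(n/\epsilon^2)$ comparisons and, for each $f\in\mathcal F_n$, finds an $\epsilon$-optimal point with probability at least $3/4$.*

*Proof.* Start at $x=0$. At each step draw a standard Gaussian vector $v$, and let

$$\psi(v)=\frac{f(x+hv)-f(x-hv)}{2h}.$$

Put $s(v)=1$ if $\psi(v)>0$, and $s(v)=-1$ otherwise. Replace $x$ by the projection of $x-\epsilon s(v)v/(10n)$ onto $B_n$, and retain the lowest iterate.

Suppose $x$ is not $\epsilon$-optimal. Write $x-x^*=du$ with $\|u\|=1$ and $\epsilon<d\le2$, and put $a=\epsilon/(2d)$. Every subgradient at a point within $\epsilon/4$ of $x$ satisfies $g^Tu\ge a$. Thus $\psi$ increases along $u$ at a rate of at least $a$ on the ball $\|v\|\le\epsilon/(4h)$.

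Write $v=v'+tu$ with $v'\perp u$. By symmetry,

$$E[s(v)t]=\tfrac12E\big[(s(v'+tu)-s(v'-tu))\,t\big].$$

On the ball the last integrand is nonnegative, and it is at least 2 when $|t|>1$ and $|\psi(v')|\le a$. The function $\psi$ is odd and 1-Lipschitz, so the Gaussian isoperimetric inequality [13] gives $\Pr(|\psi(v')|\le a)\ge\Pr(|t|\le a)\ge0.7a$. Also $\Pr(|t|>1)>0.31$. Hence $E[s(v)t]\ge a/5$ if $h$ is small enough in terms of $n$ and $\epsilon$.

The step therefore reduces $\|x-x^*\|^2$ by at least $\epsilon^2/(100n)$ in expectation. The expected number of steps before an $\epsilon$-optimal iterate appears is at most $100n/\epsilon^2$, and Markov's inequality gives the result. $\square$

## 4. Interpolation of test results.

For the lower bound, tests will be answered using a maximum of $k$ pieces with hidden slopes $w_1,\dots,w_k$. The answers to $T$ tests can be chosen so that a fraction $2^{-T}$ of the slopes remains possible. One would like to conclude that most of the $w_i$ are still free to move in convex sets of relative volume $2^{-O(T/k)}$.

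However, the remaining set need be neither convex nor a product, because a test does not say which piece was largest. Revealing that piece would cost about $\log k$ bits per test, which is the very factor sought. The next theorem avoids this loss by building a new function with a separate piece for each test.

Let $\mu$ be the uniform probability measure on $B_m$, let $\mu^k$ be its $k$-fold product, and let $D\subset B_m$ be compact and convex. Let $G$ be a real function on $R^n$, and for $i=1,\dots,k$ let $\phi_i(q;w)$ be affine in $w\in R^m$ for each $q\in R^n$. For $W=(w_1,\dots,w_k)\in D^k$ define

$$F_W(q)=\max\{G(q),\ \phi_1(q;w_1),\ \dots,\ \phi_k(q;w_k)\}.\tag{4.1}$$

**THEOREM 4.1.** *Let $V\subset D^k$ be measurable, let $\tau>0$, and let $K\le k$ be a positive integer. Assume that*

*(a) for each $W\in V$ the function $F=F_W$ satisfies*

$$F(q_t)-F(p_t)\ge\kappa_t,\qquad t=1,\dots,M;\tag{4.2}$$

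*(b) $\mu^k(V)>(kM\tau)^K$.*

*Then there exist a set $L\subset\{1,\dots,k\}$ with $|L|<K$, and at most $M$ pairs $(i_t,C_t)$, with the following properties. Each $C_t\subset D$ is nonempty, compact and convex, and either $i_t\in L$ or $\mu(C_t)\ge\tau$. For every choice of vectors $v_t\in C_t$ there are numbers $\sigma_t\ge0$ such that*

$$F(q)=\max\Big\{G(q),\ \max_t\big(\phi_{i_t}(q;v_t)-\sigma_t\big)\Big\}\tag{4.3}$$

*satisfies (4.2), and $F(q_s)\ge\inf_{W\in V}F_W(q_s)$ for $s=1,\dots,M$.*

*Proof.* Let $b_t=\inf_{W\in V}F_W(q_t)$. By (a), $b_t\ge G(p_t)+\kappa_t$. For a vector $y\ge b$ in $R^M$ and a function $\psi$, define the excess

$$e(\psi,y)=\max\Big\{0,\ \max_s\big(\psi(p_s)+\kappa_s-y_s\big)\Big\}.$$

This is nonincreasing in $y$, and $e(G,y)=0$. Say that $\psi$ *serves* $t$ at $y$ if $\psi(q_t)-y_t\ge e(\psi,y)$. The set

$$C_{ti}(y)=\{w\in D:\phi_i(\cdot\,;w)\text{ serves }t\text{ at }y\}$$

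is cut out of $D$ by finitely many affine inequalities, so it is compact and convex. Given a set $L$, call $t$ *supported* at $y$ if at least one of the following holds:

- $G$ serves $t$ at $y$;
- $C_{ti}(y)$ is nonempty for some $i\in L$;
- $\mu(C_{ti}(y))\ge\tau$ for some $i$.

It suffices to find $L$ with $|L|<K$, and $y\ge b$, at which every $t$ is supported. For each $t$ not served by $G$, take the supporting index and set as $(i_t,C_t)$, and put $\sigma_t=e(\phi_{i_t}(\cdot\,;v_t),y)$. Then (4.3) satisfies $F(p_s)+\kappa_s\le y_s\le F(q_s)$ for all $s$, as required.

First it is shown that, for each $L$, at least one of two alternatives holds:

(i) every $t$ is supported at some $y\ge b$;

(ii) there is a $y\ge b$, with $y_s=b_s$ for some $s$, at which no $t$ is supported.

Take $\delta>0$ and start from $y=b$. While some $t$ is supported, increase one such $y_t$ by $\delta$. A supported $t$ has $y_t$ bounded above independently of $\delta$, so this process stops at a vector $y^\delta$, and these vectors are bounded for $\delta\le1$. If some coordinate was never increased, (ii) holds.

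Otherwise every coordinate is increased, for every $\delta$. A function $\psi$ which served $t$ just before the last increase of $y_t$ satisfies

$$\psi(q_t)-y^\delta_t+\delta\ge e(\psi,y^\delta).$$

Let $\delta\to0$ along a sequence for which $y^\delta\to y$, and for which each $t$ was last supported in the same way and by the same index $i$. If that support came from $G$, then $G$ serves $t$ at $y$. If not, then for every $\delta'>0$ the compact set

$$\{w\in D:\phi_i(q_t;w)-y_t+\delta'\ge e(\phi_i(\cdot\,;w),y)\}$$

contains the supporting set once $\delta$ is small. It is therefore nonempty, or of measure at least $\tau$, as the case may be. These sets decrease to $C_{ti}(y)$ as $\delta'\to0$, and both properties pass to the limit. Hence (i) holds.

Next suppose that (ii) holds at $y$. Let $W\in V$, and let $t$ maximize $F_W(q_t)-y_t$. The maximum is nonnegative because some $y_s$ equals $b_s$. By (a) it is also at least $F_W(p_s)+\kappa_s-y_s$ for every $s$. So the function in (4.1) which attains $F_W(q_t)$ serves $t$. As $t$ is not supported, this function is $\phi_i(\cdot\,;w_i)$ for some $i\notin L$. Thus every $W\in V$ has an index $i\notin L$ with

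$$w_i\in E_i=\bigcup_tC_{ti}(y),\qquad\text{where}\quad\mu(E_i)\le M\tau.$$

Finally, start with $L$ empty and $V'=V$. Whenever (ii) holds, choose $i\notin L$ such that $w_i\in E_i$ on at least a fraction $1/k$ of $V'$. Restrict $V'$ to that part and add $i$ to $L$. After $K$ such steps, $K$ different components of $W$ are confined to sets of measure at most $M\tau$, so

$$k^{-K}\mu^k(V)\le\mu^k(V')\le(M\tau)^K.$$

This contradicts (b). Hence (i) holds for some $L$ with $|L|<K$. $\square$

The process of raising the levels $y_t$ resembles an ascending auction [3]. The two alternatives may be viewed as a form of the tropical Farkas lemma [1] in which sets of small measure are disregarded.

## 5. Complexity analysis.

The lower bound is proved in phases. After each phase, Theorem 4.1 leaves two kinds of pieces. Those with index in $L$ may be accurately known, but they involve few coordinates and can be lowered by changing those coordinates. All the others can be tilted downwards along one common random direction. This creates a point lower than any the method has seen, and the next phase is built around that point at a scale smaller by only a constant factor.

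**THEOREM 5.1.** *There is an absolute constant $k_0$ with the following property. Let $k$ and $J$ be integers with $k_0\le k\le n/2$ and $J\ge1$, and put $m=n-k$ and $T=\lfloor km\log_2k/20\rfloor$. For every deterministic method making at most $JT$ tests there is an infinitely differentiable, strictly convex $f\in\mathcal F_n$ for which the output $\hat x$ satisfies*

$$f(\hat x)-\min f>\frac{10^{-4J}}{8\sqrt k}.$$

*Proof.* The proof is in four parts. The first fixes conventions, the second constructs the function, the third checks that it gives the prescribed answers, and the fourth bounds the error.

*Part 1.* The final function will be normalized by $f(0)=0$, so every test may be written as $f(q)-f(p)<\kappa$. We may assume that $p\ne q$, and that there are exactly $JT$ tests, divided into $J$ phases of $T$ tests. The *reply* of a function to a test is the true answer, except that in the case of equality the reply is "yes" if and only if $q$ precedes $p$ lexicographically.

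Two standard facts are used. Let $\theta$ be uniform on the unit sphere of $R^m$. If $\chi$ is 1-Lipschitz, then $\Pr(|\chi(\theta)-E\chi|>t)\le2e^{-c_0mt^2}$ for an absolute $c_0>0$ [13]. Urysohn's inequality [19] states that $E\max_{w\in C}w^T\theta\ge\mu(C)^{1/m}$ for compact convex $C\subset B_m$.

Put $R=k^{1/4}$ and $\omega_d=2\exp(-c_04^d\sqrt m)$. Since $m/R^2\ge\sqrt m$, for any fixed $z$,

$$\Pr\big(|\theta^Tz|>2^d\|z\|/R\big)\le\omega_d,\qquad d=0,1,\dots.\tag{5.1}$$

The same bound holds if $\theta$ is replaced by a uniform point of $B_m$. Choose $k_0>2^{280}$ so large that $m^4\sum_d\omega_d\le1/8$ and $3T+1\le m^3$ whenever $m\ge k\ge k_0$.

Write points of $R^n$ as $(x,z)\in R^k\times R^m$, and let $Z(x,z)=z$. Let $\operatorname{av}(x)$ be the mean of the components of $x$, and define

$$N(x)=\max\{x_1,\dots,x_k,-\operatorname{av}(x)\}.$$

Then $N\ge0$ and $|N(x)-N(x')|\le\|x-x'\|_\infty$. Finally set

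$$a_j=100^{-j},\quad r_j=a_j/\sqrt k,\quad\delta_j=a_jr_j,\quad\lambda_1=0,\quad\lambda_{j+1}=\lambda_j-\delta_j/8.$$

*Part 2.* Phase $j$ starts with a convex function $f_{j-1}$, a centre $c_j$, and a linear map $X_j(x,z)=x+S_jz$. Initially $f_0(q)=\|q\|/2-1/4$, $c_1=0$ and $S_1=0$. Let $Q_l$ be the set of points tested in phase $l$, with the output $\hat x$ included in $Q_J$.

The *pieces* of phase $j$ are the convex functions given by

$$\phi_0(c_j+d)=\lambda_j+a_j\big(-\operatorname{av}(X_jd)+3\|Zd\|/R\big),$$

$$\phi_i(c_j+d;w)=\lambda_j+a_j\big((X_jd)_i+w^TZd+3\|Zd\|/R\big),\qquad i=1,\dots,k.$$

Here $w$ ranges over the compact convex set $D_j$ of those $w\in B_m$ for which

$$|w^TZ(q-c_j)|\le2^{j-l}\|Z(q-c_j)\|/R\qquad\forall l<j,\ \forall q\in Q_l.\tag{5.2}$$

Define $F_W$ by (4.1) with $G=\max\{f_{j-1},\phi_0\}$ and $D=D_j$.

Consider the $W\in D_j^k$ with $\|k^{-1}\sum_iw_i\|\le1/R$. By (5.1) and Chebyshev's inequality they have measure at least $1-1/8-R^2/k\ge1/2$. For each such $W$, continue the method for $T$ tests using the replies of $F_W$. Some sequence of replies occurs on a set $V$ of measure at least $2^{-T-1}$. These replies are given to the method, and this fixes $Q_j$.

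A function gives these replies precisely when it satisfies $T$ inequalities of the form (4.2), some of which are strict. Replace each strict inequality by a weak one with a slightly larger right-hand side, so that at least half of $V$ survives. Add the trivial inequality $F(q)-F(q)\ge0$ for each $q\in Q_j$. There are now $M\le m^3$ inequalities, and every point of $Q_j$ occurs as some $q_t$.

The set $V$ is restricted once more. Let

$$\Delta=\{w\in B_m:|w^TZ(q-c_j)|\le\|Z(q-c_j)\|/R\quad\forall q\in Q_j\},$$

so that $\mu(\Delta)\ge1/2$ by (5.1). By Fubini's theorem, the average of $\mu^k(V\cap(U+\Delta^k))$ over $U\in(2B_m)^k$ is $\mu^k(V)(2^{-m}\mu(\Delta))^k$. Replace $V$ by an intersection of at least this measure. Then

$$\log_2\mu^k(V)\ge-T-2-k(m+1)\ge-\tfrac1{20}km\log_2k-2km.\tag{5.3}$$

Choose any $W_j\in V$, regard it as a $k\times m$ matrix, and set $S_{j+1}=S_j+W_j$. Let $W\in V$, $q\in Q_j$, $d=q-c_j$ and $z=Zd$. The restrictions on $V$ give

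$$(X_jd)_i+w_i^Tz\ge(X_{j+1}d)_i-2\|z\|/R,\qquad-\operatorname{av}(X_jd)\ge-\operatorname{av}(X_{j+1}d)-\|z\|/R.$$

Therefore $F_W(q)\ge\lambda_j+a_j\gamma_j(q)$, where

$$\gamma_j(q)=N\big(X_{j+1}(q-c_j)\big)+\|Z(q-c_j)\|/R\ge0.$$

Now apply Theorem 4.1 with $\tau=(19/R)^m$ and $K=\lceil k/4\rceil$. Since $\log_2(kM\tau)\le6m-\frac14m\log_2k<0$,

$$\log_2\big((kM\tau)^K\big)\le\tfrac32km-\tfrac1{16}km\log_2k.$$

Condition (b) follows from (5.3) because $\log_2k>280$. The theorem provides a set $L$ with $|L|<k/4$, and pairs $(i_t,C_t)$.

Whenever $i_t\in L$, fix any $v_t\in C_t$. Then choose a unit vector $\theta_j\in R^m$ such that

(i) $|v_t^T\theta_j|\le1/R$ whenever $i_t\in L$;

(ii) $\min_{w\in C_t}w^T\theta_j\le-18/R$ whenever $i_t\notin L$;

(iii) $|w^T\theta_j|\le2^{j-l}/R$ for every row $w$ of $W_l$ with $l\le j$, and for every vector $w=v_t$ chosen in a phase $l<j$.

Such a vector exists. For a random $\theta_j$, each condition in (ii) fails with probability at most $\omega_0$, by Urysohn's inequality and concentration. The other conditions are covered by (5.1), and the total probability of failure is at most $2m^3\sum_d\omega_d<1$.

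Whenever $i_t\notin L$, let $v_t$ attain the minimum in (ii). Define $f_j$ by (4.3). It is convex, it gives the replies of phase $j$, and

$$f_j(q)\ge\lambda_j+a_j\gamma_j(q)\qquad\forall q\in Q_j.\tag{5.4}$$

Let $s\in R^k$ have $s_i=-1$ for $i\in L$ and $s_i=1$ otherwise. The next centre is $c_{j+1}=c_j+d_j$, where $d_j$ is determined by

$$X_jd_j=r_js,\qquad Zd_j=r_jR\,\theta_j/12.$$

At this centre,

$$\phi_0(c_{j+1})=\lambda_j+\delta_j\big(-\operatorname{av}(s)+\tfrac14\big),\qquad\phi_i(c_{j+1};w)=\lambda_j+\delta_j\big(s_i+\tfrac R{12}w^T\theta_j+\tfrac14\big).$$

By (i), (ii) and $\operatorname{av}(s)\ge1/2$, every piece $\psi$ of phase $j$ which is used in $f_j$ satisfies

$$\psi(c_{j+1})\le\lambda_j-\delta_j/4.\tag{5.5}$$

Condition (iii) also gives

$$\|X_{j+1}d_j\|_\infty\le2r_j,\qquad\|X_ld_j\|_\infty\le r_j\big(1+2^{j-l}/6\big)\quad\forall l\le j.\tag{5.6}$$

This completes phase $j$.

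*Part 3.* It is shown next that $f_J=f_l$ on $Q_l$ for each $l$, so that $f_J$ gives all $JT$ replies. Fix $q\in Q_l$ and put $\Gamma=\gamma_l(q)+r_l$. For $j>l$,

$$\|Z(q-c_j)\|/R\le\|Z(q-c_l)\|/R+\sum_{i\ge l}r_i/12\le\Gamma.$$

Let $N_j=N(X_j(q-c_j))$. By (5.6), $N_{l+1}\le2\Gamma$. For $j>l$ the rows of $W_j$ satisfy (5.2), so

$$N_{j+1}\le N_j+2^{j-l}\Gamma+2r_j\le N_j+2^{j-l+1}\Gamma.$$

Hence $N_j\le2^{j-l+1}\Gamma$. Using (5.2) again, the value at $q$ of any piece of a phase $j>l$ is at most

$$\lambda_j+a_j\big(2^{j-l+1}+2^{j-l}+3\big)\Gamma\le\lambda_l-\delta_l/8+a_l\Gamma/10\le\lambda_l+a_l\gamma_l(q).$$

By (5.4) this does not exceed $f_l(q)$. Later phases therefore leave the value at $q$ unchanged.

*Part 4.* Let $\psi$ be a piece of phase $l$ which is used in $f_l$, and let $j>l$. By (5.6) and (iii),

$$\psi(c_{j+1})-\psi(c_j)\le a_lr_j\left(1+\frac{2^{j-l}}6+\frac{2^{j-l}}{12}+\frac14\right)\le50^{\,l-j}\delta_l.$$

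These increments sum to at most $\delta_l/49$, so (5.5) gives $\psi(c_{J+1})\le\lambda_l-\delta_l/5$. The right-hand side increases with $l$.

Also, (5.6) with $l=1$ gives $\|d_j\|\le50^{-j}$. Hence $\|c_{J+1}\|\le1/49$ and $f_0(c_{J+1})<\lambda_1-\delta_1/5$. Together with (5.4) for $\hat x\in Q_J$, this yields

$$f_J(c_{J+1})\le\lambda_J-\delta_J/5\le f_J(\hat x)-\delta_J/5.\tag{5.7}$$

The pieces of phase $j$ have Lipschitz constant at most $a_j(j+4)$, so $f_J$ has Lipschitz constant at most $1/2$. On the unit sphere $f_J\ge1/4$, whereas $f_J(c_{J+1})<0$.

It remains to perturb $f_J$. Add the linear function with coefficients $(t,t^2,\dots,t^n)$. For small $t>0$ every reply becomes a true answer, and no test is an equality. Next convolve with a sufficiently narrow smooth probability density of compact support, add a sufficiently small positive multiple of $(1+\|q\|^2)^{1/2}$, and subtract the value at the origin.

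The resulting function $f$ is infinitely differentiable and strictly convex, has Lipschitz constant at most 1, and gives the same answers. It is lower at $c_{J+1}$ than anywhere on the unit sphere, so its minimizer lies in $B_n$. By (5.7) the error of the output exceeds $\delta_J/8=10^{-4J}/(8\sqrt k)$. $\square$

The main result now follows.

**THEOREM 5.2.** *There are absolute constants $c_1,c_2>0$ such that, for all $n\ge2$ and $0<\epsilon\le1/4$,*

$$c_1\Lambda(n,\epsilon)\le C(n,\epsilon)\le C_0(n,\epsilon)\le c_2\Lambda(n,\epsilon).$$

*The lower bound holds even if the method is required to succeed only on the infinitely differentiable, strictly convex members of $\mathcal F_n$.*

*Proof.* The upper bound is Theorem 3.1. For the lower bound let

$$k=\min\big\{\lfloor n/2\rfloor,\ \lfloor(8\cdot10^4\epsilon)^{-2}\rfloor\big\}.$$

Suppose first that $k\ge k_0$. Then $k$ is of order $\min\{n,\epsilon^{-2}\}$, and $\log k$ is of order $\log\min\{n,1/\epsilon\}$. Let $J\ge1$ be the largest integer with $\epsilon\le10^{-4J}/(8\sqrt k)$. Theorem 5.1 shows that $\Omega(Jkn\log k)$ tests are needed.

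If $\epsilon\ge n^{-1/2}$, then $k=\Omega(\epsilon^{-2})$. Otherwise $k=\Omega(n)$ and $J=\Omega(\log(2/(\epsilon\sqrt n)))$. In both cases $Jk=\Omega(n\log(1+1/(n\epsilon^2)))$, as required.

If $k<k_0$, then either $n$ or $1/\epsilon$ is bounded by an absolute constant, and so $\Lambda=O(n\log(1/\epsilon))$. The ball $B_n$ contains at least $(2\epsilon)^{-n}$ points $c$ whose mutual distances exceed $2\epsilon$. For small $t>0$ the functions $(t^2+\|q-c\|^2)^{1/2}$ have disjoint sets of $\epsilon$-optimal points. They must produce different sequences of answers, which requires at least $n\log_2(1/(2\epsilon))$ tests. $\square$

Theorem 5.2 makes no assumption about how trial points are generated. It therefore applies to every deterministic algorithm in the frameworks of [2] whose grids, searches and finite processes are governed by tests. If such an algorithm makes a bounded number of tests per function evaluation, then (1.1) is also a lower bound on the order of its evaluation count.

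The theorem also applies to deterministic methods which build models from values of limited precision. If each value is read to $b$ bits, by locating it among $2^b$ intervals chosen by the method, then at least $c_1\Lambda(n,\epsilon)/b$ evaluations are needed.

## 6. Summary.

We have determined, up to an absolute constant factor, the number of comparisons that a deterministic method needs to minimize a Lipschitz convex function with a minimizer in a known ball. For $\epsilon\le1/n$ it is of order $n^2\log n\,\log(1/\epsilon)$. This order is attained by repeatedly reshaping the search axes, and it cannot be lowered by sufficient decrease tests or threshold tests. For $\epsilon\ge n^{-1/2}$, Theorems 3.2 and 5.2 show that randomization saves a factor of order at least $\log(1/\epsilon)$.

The results count tests only. Algorithm 1 requires centroids and extremely short steps, and the constants in the lower bound are far from sharp. The smooth functions of Theorem 5.1 have no prescribed bound on their curvature, so faster rates on well conditioned problems are not excluded.

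The lower bound does not cover methods which read exact real values, because Theorem 4.1 selects the function values only after the tests of a phase have been answered. Whether the factor $\log n$ in Protasov's bound is necessary for those methods is not settled here.
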